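# ITERATIVELY REWEIGHTED LEAST SQUARES ATTAINS THE OPTIMAL TRADE-OFF BETWEEN MEASUREMENTS AND STABILITY IN SPARSE RECOVERY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many nonadaptive linear measurements are needed to recover a vector in $\mathbb R^N$ within $K$ times its best $s$-term error in $\ell_2$. As $N/s$ and $K$ tend to infinity with $s\ge\log^3N$, the answer is
$$(1+o(1))\,\frac{s}{1-K^{-1/\log(N/s)}}.$$
The lower bound holds for every sensing matrix and every decoder. The upper bound is attained in polynomial time by iteratively reweighted least squares for unconstrained smoothed $\ell_q$ minimization, for any $0<q<1$, with continuation and pruning. The sensing matrix is Gaussian with randomly scaled columns, and no prior on the signal or knowledge of the noise level is used. In particular, $(1+\delta)s$ measurements suffice for stable recovery. When the number of measurements is proportional to $s$, unscaled Gaussian matrices are strictly suboptimal for every decoder. Moreover, $\ell_1$ minimization needs $(2-o(1))s$ measurements for every sensing matrix.

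**Key words.** compressed sensing, iteratively reweighted least squares, $\ell_q$ minimization, instance optimality, sharp threshold

**AMS subject classifications.** 65K10, 90C26, 94A12, 94A15

## 1. Introduction

Compressed sensing seeks to recover a nearly sparse vector $\mathbf x^o\in\mathbb R^N$ from few linear measurements. A *scheme* consists of a random matrix $A\in\mathbb R^{m\times N}$ and a decoder that computes $\hat{\mathbf x}$ from $A$ and $\mathbf b=A\mathbf x^o$. The standard requirement is that, for each $\mathbf x^o$, with high probability,
$$\|\hat{\mathbf x}-\mathbf x^o\|_2\le K\,\sigma_s(\mathbf x^o)_2,\qquad \sigma_s(\mathbf x^o)_2:=\min_{\|\mathbf y\|_0\le s}\|\mathbf x^o-\mathbf y\|_2. \tag{1.1}$$
This is known as instance optimality in probability [3], or as the $\ell_2/\ell_2$ guarantee.

For constant $K$, the required number of measurements has order $s\log(N/s)$ [10, 18]. For large $K$, Price and Woodruff [19] proved a lower bound of order $s\log(N/s)/\log K$ and matched it up to a factor $O(\log^*s)$. These bounds do not say how stable recovery can be when $m$ is a given multiple of $s$.

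Recovery with $m$ close to $s$ has mainly been studied for random signals with $s$ proportional to $N$. Wu and Verdú [21] identified the threshold for finite noise sensitivity. Following Krzakala et al. [13], Donoho, Javanmard, and Montanari [7] reached it with spatially coupled matrices and message passing; see also [20]. Their decoder uses the distribution of the entries of $\mathbf x^o$.

Reweighted algorithms [1, 2, 4] use no such information. Lai, Xu, and Yin [15] studied iteratively reweighted least squares (IRLS) for
$$\min_{\mathbf x}\ \sum_{i=1}^N(x_i^2+\epsilon^2)^{q/2}+\frac1{2\lambda}\|A\mathbf x-\mathbf b\|_2^2. \tag{1.2}$$
They chose this unconstrained model to accommodate noise and approximate sparsity. They also pointed to the empirical fact that reweighting saves many measurements over $\ell_1$ minimization when the nonzero magnitudes decay. For $q<1$, their error bounds are either local or involve the tail of the computed limit. The global linear rate in [14] concerns $q=1$, and so requires the measurements that $\ell_1$ minimization requires.

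Our starting point is that decay need not be a property of the signal. Scaling the columns of $A$ at random creates decay in *every* signal, at some cost in stability. We show that, for the right scaling law, IRLS converts this cost into saved measurements at the best rate available to any scheme.

### 1.1. Contributions

Put $\Lambda=\log(N/s)$ and
$$m_*=\frac{s}{1-K^{-1/\Lambda}}. \tag{1.3}$$
Let $N/s$ and $K$ be large, and let $s\ge\log^3N$. We prove that IRLS achieves (1.1) with $(1+\delta)m_*$ measurements (Corollary 2.2), and that no scheme achieves it with $(1-\delta)m_*$ measurements (Theorem 3.1). In particular, with $m=\alpha s$ measurements and $\alpha>1$ fixed, the best possible constant in (1.1) is
$$K=(N/s)^{\log\frac{\alpha}{\alpha-1}+o(1)}. \tag{1.4}$$
To our knowledge, both directions of (1.4) are new. For unscaled Gaussian matrices the exponent is at least $1/(\alpha-1)$, even with exhaustive search. For $\alpha<2$, no sensing matrix allows $\ell_1$ minimization to recover even exactly sparse vectors.

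Several ingredients come from earlier work. Unequal powers with successive decoding appear in [9, 12], and stagewise thresholding in [8]. The signal-plus-Gaussian-tail construction in our lower bound is of the type used in [18, 19]. Column selection by maximal volume is classical [11], and our stopping rule is that of Lepskii [16]. The new ingredients are a scaling law that works for all magnitude profiles, a sharp analysis of the reweighting dynamics, and a differential inequality that strengthens the channel capacity bound.

### 1.2. Notation

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm. Subscripted index sets select entries of vectors and columns of matrices. The matrix $\Delta_{YZ}$ is the submatrix of $\Delta$ with rows in $Y$ and columns in $Z$. We write $a\lesssim b$ for $a\le Cb$. Unspecified positive constants depend only on $\gamma,q$ in section 2, and only on $\delta$ in sections 3 and 4.

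We repeatedly use the following fact [5, Theorem II.13]. If $k\ge l$, then with probability at least $1-2e^{-x^2/2}$ all singular values of a $k\times l$ standard Gaussian matrix lie in
$$[\sqrt k-\sqrt l-x,\ \sqrt k+\sqrt l+x]. \tag{1.5}$$

### 1.3. Organization

Section 2 presents the algorithm and its error analysis. Section 3 proves the lower bound. Section 4 compares the result with unscaled Gaussian matrices and with $\ell_1$ minimization.

## 2. Unconstrained $\ell_q$ minimization with scaled columns

Fix $q\in(0,1)$ and $\gamma\in(0,1]$. Throughout the analysis we assume
$$\Lambda\ge C_0,\qquad s\ge\log^3N,\qquad (1+\gamma)s\le m\le s\Lambda, \tag{2.1}$$
where $C_0=C_0(\gamma,q)$ is sufficiently large.

Let $G\in\mathbb R^{m\times N}$ have independent $\mathcal N(0,1/m)$ entries. Independently of $G$, let $\theta_1,\dots,\theta_N$ be independent and uniform on $[1-s/m,1]$. The sensing matrix is
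$$A=G\,\mathrm{Diag}(\mathbf d),\qquad d_i=\theta_i^{(1+\gamma)\Lambda}. \tag{2.2}$$
We allow noise, so that $\mathbf b=A\mathbf x^o+\mathbf e=G\mathbf z^o+\mathbf e$ with $z_i^o=d_ix_i^o$.

The following heuristic explains (2.2). After $k$ entries have been fitted, $m-k$ dimensions remain. An entry of size $t$ stands out if the unfitted energy is below $t^2(m-k)/(2\Lambda)$. This permits $(m-k)/\Lambda$ entries per unit of $\log t$. Hence the $k$th largest entry should be proportional to $(1-k/m)^\Lambda$.

Define
$$n=\frac m\Lambda,\quad f=\Big\lfloor\frac m{\Lambda^2}\Big\rfloor,\quad \eta=\Lambda^{-1/5},\quad T=\lceil\Lambda^{1/6}\rceil,\quad \mu=(N/s)^{4/(1-q)}.$$
Let $D(y)=(1+y^2)^{1-q/2}$. The ratio $y/D(y)$ attains its maximum $c_q$ at $y_q=(1-q)^{-1/2}$. A *level* is a number $e^{\eta j}$ with $j\in\mathbb Z$. The constant $C_1\ge1$ below is the one in Lemma 2.6.

---

**ALGORITHM 2.1** (IRLS with continuation and pruning).

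**Input:** $\mathbf b$, $G$, $\mathbf d$, and $s$. If $\mathbf b=0$, return $0$.

Let $t_0$ be the smallest level that is at least $4\|\mathbf b\|$, and let $\mathbf z^{[0]}=0$.

**For** $j=1,2,\dots$

1. Set $t_j=e^{-\eta}t_{j-1}$ and $\hat\kappa=1-\|\mathbf z^{[j-1]}\|_0/m$. Stop if $\hat\kappa\le0$. Otherwise set $\epsilon=\hat\kappa t_j/(c_q\mu)$ and $\lambda=\mu\epsilon^{2-q}/q$.
2. Starting from $\mathbf z^{(0)}=\mathbf z^{[j-1]}$, solve for $k=0,\dots,T-1$
$$\Big(G^\top G+\mathrm{Diag}\Big[\frac{q\lambda}{(\epsilon^2+(z_i^{(k)})^2)^{1-q/2}}\Big]\Big)\mathbf z^{(k+1)}=G^\top\mathbf b. \tag{2.3}$$
3. Obtain $\mathbf z^{[j]}$ from $\mathbf z^{(T)}$ by zeroing all entries of magnitude at most $t_j$.
4. If $\|\mathbf z^{[j]}-\mathbf z^{[l]}\|>2C_1t_l\sqrt n$ for some $l<j$, stop. Otherwise accept $\mathbf z^{[j]}$.

**End For**

**Output:** $\hat{\mathbf x}=\mathrm{Diag}(\mathbf d)^{-1}\hat{\mathbf z}$. Here $\hat{\mathbf z}$ is the last accepted vector (counting $\mathbf z^{[0]}$), or $\lim_j\mathbf z^{[j]}$ if the loop never stops.

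---

The limit exists in the latter case because step 4 forces the sequence to be Cauchy. Equation (2.3) is the iteration of [15] for (1.2), applied to $G$. The schedule, the pruning, and the stopping rule differ from [15], and we make no claim about the $\epsilon$-update used there.

### 2.1. Error analysis of Algorithm 2.1

**THEOREM 2.1.** *Assume (2.1). Fix any $\mathbf x^o\in\mathbb R^N$ and $\mathbf e\in\mathbb R^m$, and put*
$$\nu=\sigma_s(\mathbf x^o)_2+\|\mathbf e\|,\qquad \Theta=\Big(\frac m{m-s}\Big)^{(1+\gamma)\Lambda}.$$
*With probability at least $1-1/N$, the output of Algorithm 2.1 satisfies*
$$\|\hat{\mathbf x}-\mathbf x^o\|\le C\Theta\nu, \tag{2.4}$$
*and every accepted vector satisfies*
$$\|\mathrm{Diag}(\mathbf d)^{-1}\mathbf z^{[j]}-\mathbf x^o\|\le C\Theta\max\{\nu,\ e^{-\eta j}\sqrt m\,\|\mathbf b\|\}. \tag{2.5}$$

*Remark 2.1.* By (2.5), the bound (2.4) is reached up to an additive error $\omega\|\mathbf b\|$, $0<\omega<1$, after $O(\sqrt\Lambda\,\log(N/\omega))$ linear solves. If $\nu=0$, the iterates converge linearly to $\mathbf x^o$.

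**COROLLARY 2.2.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that, in each case below, some scheme with $m$ rows satisfies (1.1) with probability at least $1-1/N$ for each $\mathbf x^o$.*

(i) *$N/s\ge C_\delta$, $K\ge C_\delta$, $s\ge\log^3N$, and $m\ge(1+\delta)m_*$.*

(ii) *$N\ge2$, $C_\delta\log^3N\le s\le N$, $m=\lceil(1+\delta)s\rceil$, and $K=C_\delta(N/s)^{(1+\delta)\log(1+1/\delta)}$.*

*The decoder is Algorithm 2.1 with any fixed $q\in(0,1)$, on which $C_\delta$ may depend.*

*Remark 2.2.* When $s$ is proportional to $N$, part (ii) gives a dimension-free $K$ from $\lceil(1+\delta)s\rceil$ measurements. This is the regime of [7], but here the signal is arbitrary and the decoder uses no prior.

The proof requires four lemmas. Let $S$ index $s$ largest entries of $\mathbf x^o$ in magnitude, and put $a_i=|z_i^o|$ and $\beta=\gamma/30$. For a level $t$ define
$$H_t=\{i:a_i>t\},\qquad W_t=\{i:|a_i-t|\le3\eta t\},\qquad \kappa=1-|H_t|/m,$$
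$$B_t=\{i:\beta t/4\le a_i\le4t\},\qquad B'_t=\{i:\beta t/4\le a_i\le3t\}.$$
We omit the subscript $t$ when it is clear. A level is *admissible* if $\nu\le c_0t\sqrt n$, where $c_0=\gamma^2/1000$.

The first lemma shows that (2.2) produces the required decay for every signal.

**LEMMA 2.3.** *With probability at least $1-N^{-2}$ over $\mathbf d$, every admissible level satisfies*
$$\kappa\ge\gamma/3,\qquad |W|\lesssim\eta n,\qquad |B|\lesssim n,\qquad \|\mathbf z^o_{S\setminus H}\|^2\le\frac{\kappa nt^2}{2+\gamma}.$$

*Proof.* Fix any level $t$, and put $\ell=(1+\gamma)\Lambda$. For $i\in S$ with $x_i^o\ne0$, let $\vartheta=\min\{1,(t/|x_i^o|)^{1/\ell}\}$. Then $i\notin H$ exactly when $\theta_i\le\vartheta$, and in that case $a_i\le t(\theta_i/\vartheta)^\ell$. If $\vartheta\ge1-s/m$, integration gives
$$\mathbb E\big[a_i^2\mathbf 1_{i\notin H}\big]\le\frac{t^2}{2\ell}\cdot\frac{m\vartheta}s=\frac{t^2}{2\ell}\Big(\mathbb P(i\notin H)+\frac{m-s}s\Big).$$
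For all other $i\in S$, the left side vanishes. Summing over $S$ yields
$$\mathbb E\|\mathbf z^o_{S\setminus H}\|^2\le\frac{t^2}{2\ell}\,\mathbb E\big(m-|H\cap S|\big).$$
Both $t^{-2}\|\mathbf z^o_{S\setminus H}\|^2$ and $|H\cap S|$ are sums of independent variables with values in $[0,1]$. Also $m-|H\cap S|\ge\gamma m/2$. By Bernstein's inequality, with probability at least $1-2e^{-cn}$,
$$\|\mathbf z^o_{S\setminus H}\|^2\le\frac{t^2(m-|H\cap S|)}{(2+3\gamma/2)\Lambda}. \tag{2.6}$$

Now let $t$ be admissible. Then $|H\setminus S|\le\nu^2/t^2\le m/\Lambda$. This gives $\kappa\ge\gamma/3$ and turns (2.6) into the stated energy bound.

Since $n\le s$, at most $s+C\nu^2/t^2\lesssim s$ indices have $|x_i^o|\ge\beta t/4$. The density of $\log d_i$ is at most $n/s$. Hence $\mathbb E|W|\lesssim\eta n$ and $\mathbb E|B|\lesssim n$. Chernoff's inequality gives the bounds on $|W|$ and $|B|$ with probability at least $1-2e^{-c\eta n}$.

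Take a union bound over the levels within a factor $5/\beta$ of some interval $[|x_i^o|/\Theta,|x_i^o|]$ with $x_i^o\neq0$. There are at most $CN\Lambda/\eta\le N^2$ such levels, and $\eta n\ge\log^{9/5}N$.

At every other level, $W=B=\emptyset$. There (2.6) follows from its validity at the nearest lower level of the union bound, which has the same $H$. If there is no such lower level, the left side of (2.6) is zero. $\square$

We next compare an arbitrary vector with the least squares fit on $H$. Let $\Gamma=(G_H^\top G_H)^{-1}$ and $G_H^\dagger=\Gamma G_H^\top$. Let $P$ be the orthogonal projector onto $\mathrm{range}(G_H)^\perp$. To any $\mathbf z\in\mathbb R^N$ associate
$$\mathbf r=G^\top(\mathbf b-G\mathbf z),\qquad \mathbf p=\mathbf z+\mathbf r/\kappa,\qquad \mathbf w_H=\mathbf r_H/\kappa,\qquad \mathbf w_{H^c}=\mathbf z_{H^c}. \tag{2.7}$$
Thus $\mathbf w=0$ exactly when $\mathbf z$ is that fit. Multiplying the identity
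$$\mathbf b-G\mathbf z=P(\mathbf b-G_{H^c}\mathbf z_{H^c})+G_H\Gamma\mathbf r_H$$
by $G_H^\dagger$ and by $G_{H^c}^\top$ gives
$$\mathbf p=\mathbf u+\Delta\mathbf w, \tag{2.8}$$
where, in block form with respect to $(H,H^c)$,
$$\mathbf u=\begin{pmatrix}G_H^\dagger\mathbf b\\ \kappa^{-1}G_{H^c}^\top P\mathbf b\end{pmatrix},\qquad \Delta=\begin{pmatrix}I-\kappa\Gamma&-G_H^\dagger G_{H^c}\\ (G_H^\dagger G_{H^c})^\top&I-\kappa^{-1}G_{H^c}^\top PG_{H^c}\end{pmatrix}.$$
Neither $\mathbf u$ nor $\Delta$ depends on $\mathbf z$. Put $\boldsymbol\zeta=\mathbf u-\mathbf z^o$.

**LEMMA 2.4.** *Fix $\mathbf d$ satisfying Lemma 2.3. With probability at least $1-N^{-2}$ over $G$, the following hold for every admissible level and every set $Z$ with $|Z\setminus B|\le10f$.*

(a) $\|\Delta\|\lesssim N/s$, $\ \|\Delta_{HZ}\|\lesssim1$, *and* $\|\Delta_{ZZ}\|\lesssim\Lambda^{-1/2}$.

(b) $\|\boldsymbol\zeta\|\lesssim t\sqrt N$, $\ \|\boldsymbol\zeta_H\|\lesssim t\sqrt n$, *and* $\|\boldsymbol\zeta_Z\|\lesssim t\sqrt f$.

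(c) *Fewer than $2f$ indices satisfy $|\zeta_i|>(1-\beta)t$.*

*Proof.* We first fix the level. Since $\log(eN/f)\le\Lambda+O(\log\Lambda)$, there are at most $e^{20n}$ sets $Z\supseteq B$ with $|Z\setminus B|\le10f$. It suffices to treat these sets, and each has $|Z|\lesssim n$.

For (a), put $Z_1=Z\cap H$ and $Z_2=Z\setminus H$. The three blocks of $\Delta_{ZZ}$ have explicit distributions.

- By the Schur complement formula, $m(\Gamma_{Z_1Z_1})^{-1}$ is a standard Wishart matrix with $\kappa m+|Z_1|$ degrees of freedom.
- The matrix $mG_{Z_2}^\top PG_{Z_2}$ is standard Wishart with $\kappa m$ degrees of freedom.
- Given $G_H$, the block $\Delta_{Z_1Z_2}$ is distributed as $m^{-1/2}(\Gamma_{Z_1Z_1})^{1/2}$ times a standard Gaussian matrix.

By (1.5), we have $\|\Delta_{ZZ}\|\lesssim\sqrt{n/m}=\Lambda^{-1/2}$ and $\|G_Z\|\lesssim1$, except with probability $e^{-30n}$. This survives the union over $Z$. Again by (1.5), $\|\Gamma\|\lesssim1$ and $\|G\|^2\lesssim N/m$, except with probability $Ce^{-cm}$. Part (a) follows.

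For (b) and (c), let $Y$ be contained in $H$ or in $H^c$, with $|Y\setminus B|\le f$. Let $\Pi_Y$ project onto $\mathrm{range}(G_{H\setminus Y})^\perp$, and set
$$\mathbf v_Y=\mathbf b-G_{H\cup Y}\mathbf z^o_{H\cup Y},\qquad \mathbf h_Y=\kappa^{-1}G_Y^\top\Pi_Y\mathbf v_Y.$$
If $Y\subseteq H^c$, then $\boldsymbol\zeta_Y=\mathbf h_Y-\Delta_{YY}\mathbf z^o_Y$. If $Y\subseteq H$, block elimination gives $\boldsymbol\zeta_Y=\kappa\Gamma_{YY}\mathbf h_Y=(I-\Delta_{YY})\mathbf h_Y$. In both cases, (a) implies
$$\|\boldsymbol\zeta_Y-\mathbf h_Y\|\lesssim\Lambda^{-1/2}\big(\|\mathbf h_Y\|+t\sqrt{|Y|}\big). \tag{2.9}$$

The vector $\mathbf v_Y$ is independent of $G_{H\cup Y}$, and $\Pi_Y$ has rank at most $\kappa m+Cn$. Therefore, except with probability $e^{-cm}$,
$$\|\Pi_Y\mathbf v_Y\|\le(1+\beta)\sqrt\kappa\,\|\mathbf z^o_{H^c}\|+\|\mathbf e\|\le(1+\beta)\kappa t\sqrt{\frac n{2+\gamma}}+2c_0t\sqrt n\le(1-3\beta)\kappa t\sqrt{\frac n2}.$$
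On this event, conditionally on the columns outside $Y$, the entries of $\mathbf h_Y$ are independent centered Gaussians. Their standard deviation is at most $(1-3\beta)t/\sqrt{2\Lambda}$.

Suppose $|Y|\le f$. Except with probability $e^{-(1+\beta)\Lambda f}$,
$$\|\mathbf h_Y\|\le\frac{(1-3\beta)t}{\sqrt{2\Lambda}}\Big(\sqrt f+\sqrt{2(1+\beta)\Lambda f}\Big)\le(1-2\beta)t\sqrt f.$$
There are at most $(eN/f)^f\le e^{(1+\beta/2)\Lambda f}$ such sets. So by (2.9), except with probability $Ce^{-cn}$, all of them satisfy
$$\|\boldsymbol\zeta_Y\|\le(1-\beta)t\sqrt f.$$
This proves (c). Splitting $H$ and $H^c$ into such sets also gives the bound on $\|\boldsymbol\zeta\|$.

For $Y=B\cap H$ and $Y=B\setminus H$, the same variance bound and (2.9) give $\|\boldsymbol\zeta_Y\|\lesssim t\sqrt{n/\Lambda}$, except with probability $Ce^{-cn}$. The bound on $\|\boldsymbol\zeta_Z\|$ follows. Finally, $\|\boldsymbol\zeta_H\|=\|G_H^\dagger\mathbf v_\emptyset\|\lesssim t\sqrt n$, except with probability $Ce^{-cm}$.

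As $t$ varies, the pair $(H,B)$ takes at most $3N+1$ values, and $\Delta$ and $\boldsymbol\zeta$ depend on $t$ only through $H$. For each value it suffices to treat the smallest admissible level. If there are arbitrarily small ones, then $\nu=0$ and $\boldsymbol\zeta=0$, so any one of them will do. Since $n\ge\log^2N$, a union bound completes the proof. $\square$

Let $\mathbf r^{(k)},\mathbf p^{(k)},\mathbf w^{(k)}$ be associated with $\mathbf z^{(k)}$ by (2.7). Equation (2.3) says that $r_i^{(k+1)}=\mu z_i^{(k+1)}/D(z_i^{(k)}/\epsilon)$. Hence each coordinate obeys
$$z_i^{(k+1)}=\frac{\kappa D(z_i^{(k)}/\epsilon)}{\kappa D(z_i^{(k)}/\epsilon)+\mu}\;p_i^{(k+1)}. \tag{2.10}$$
In particular, $|z_i^{(k)}|\le|p_i^{(k)}|$ and $|w_i^{(k)}|\le|p_i^{(k)}|$ for $k\ge1$. The next lemma shows that this recursion has a sharp threshold at $|p_i|=t$.

**LEMMA 2.5.** *Suppose $\gamma/3\le\kappa\le1$, $|\hat\kappa-\kappa|\lesssim\eta/\Lambda$, and $\epsilon=\hat\kappa t/(c_q\mu)$.*

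(a) *If $|z_i^{(k)}|\le y_q\epsilon$ and $|p_i^{(k+1)}|\le(1-\beta\eta/4)t$, then $|z_i^{(k+1)}|\le y_q\epsilon$.*

(b) *If $|z_i^{(k)}|\ge\beta t/8$, then $z_i^{(k+1)}=(1-O(\mu^{q-1}))\,p_i^{(k+1)}$.*

(c) *If $|p_i^{(k)}|\ge(1+\beta\eta/4)t$ for $1\le k\le T$, then $z_i^{(T)}=(1-O(\mu^{q-1}))\,p_i^{(T)}$, whatever the value of $z_i^{(0)}$.*

*Proof.* With $y^{(k)}=|z_i^{(k)}|/\epsilon$, equation (2.10) becomes
$$y^{(k+1)}=\frac{\kappa|p_i^{(k+1)}|}{\hat\kappa t}\cdot\frac{c_qD(y^{(k)})}{1+\kappa D(y^{(k)})/\mu}.$$
In (a) the first factor is at most $1$, so $y^{(k+1)}\le c_qD(y_q)=y_q$. In (b) we have $D(y^{(k)})\ge c\mu^{2-q}$, and the claim follows from (2.10).

In (c) the first factor is at least $1+c\eta$. Fix a constant $Y_0\ge2$ with $Y_0^{(1-q)/2}\ge2/c_q$. We have $D''>0$, and the graph of $c_qD$ is tangent to the diagonal at $y_q$. Therefore, as long as $y^{(k)}\le Y_0$,
$$y^{(k+1)}\ge y^{(k)}+c(y^{(k)}-y_q)^2+c\eta.$$
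The increments are at least $c\eta$ within distance $\eta^{1/3}$ of $y_q$, and at least $c\eta^{2/3}$ elsewhere. So the sequence exceeds $Y_0$ within $O(\eta^{-2/3})$ steps.

From then on,
$$y^{(k+1)}\ge\tfrac12c_q\min\{(y^{(k)})^{2-q},\mu\}\ge\min\{(y^{(k)})^{(3-q)/2},c_q\mu/2\}.$$
After $O(\log\log\mu)=O(\log\Lambda)$ further steps, $y^{(k)}\ge c_q\mu/2$, and this persists. Since $\eta^{-2/3}+\log\Lambda=o(T)$, we get $|z_i^{(T-1)}|\ge\hat\kappa t/2\ge\beta t/8$. Now apply (b). $\square$

Call a set $E$ *small at level $t$* if
$$|E\setminus B'_t|\le3f\qquad\text{and}\qquad\sum_{i\in E}\max\{a_i,t\}^2\le\eta nt^2. \tag{2.11}$$
Call a vector $\mathbf z$ *resolved at level $t$* if, for all $i$ outside some such set,
$$a_i<(1-\eta)t\ \Rightarrow\ z_i=0,\qquad a_i>(1+\eta)t\ \Rightarrow\ |z_i|\ge\beta a_i/8.$$

**LEMMA 2.6.** *Assume the conclusions of Lemmas 2.3 and 2.4. If $t=t_j$ is admissible and $\mathbf z^{[j-1]}$ is resolved at level $t_{j-1}$, then $\hat\kappa>0$, the vector $\mathbf z^{[j]}$ is resolved at level $t$, and*
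$$\|\mathbf z^{[j]}-\mathbf z^o\|\le C_1t\sqrt n,$$
*where $C_1\ge1$ depends only on $\gamma$ and $q$.*

*Proof.* Let $E$ be the small set belonging to $\mathbf z^{[j-1]}$. Since $B'_{t_{j-1}}\subseteq B$, we have $|E\setminus B|\le3f$. Outside $W\cup E$, the support of $\mathbf z^{[j-1]}$ agrees with $H$. Hence $|\hat\kappa-\kappa|\lesssim\eta n/m=\eta/\Lambda$, and Lemma 2.5 applies.

Let $E_k$ be the set of indices $i$ such that $|a_i-t|>\eta t$ and
$$|p_i^{(l)}-z_i^o|>(1-\beta/4)|a_i-t|\quad\text{for some }1\le l\le k. \tag{2.12}$$
If $|a_i-t|>\eta t$ and $i\notin E_k$, then for $1\le l\le k$,
$$\begin{aligned}|p_i^{(l)}|&\le(1-\beta\eta/4)t&&\text{if }a_i<t,\\ |p_i^{(l)}|&\ge\max\{(1+\beta\eta/4)t,\ \beta a_i/4\}&&\text{if }a_i>t.\end{aligned} \tag{2.13}$$

We prove by induction on $k\le T$ that $E_k$ is small at level $t$ and that
$$\|(\mathbf p^{(l)}-\mathbf u)_Y\|^2\lesssim\eta ft^2\quad\text{whenever }1\le l\le k\text{ and }|Y\setminus B|\le4f. \tag{2.14}$$
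The case $k=0$ is trivial. Assume the claim for some $k<T$. Put $Z=W\cup E\cup E_k$, so that $|Z\setminus B|\le6f$ and $\|\mathbf z^o_Z\|^2\lesssim\eta nt^2$. Write $\mathbf p=\mathbf p^{(k+1)}$ and $\mathbf w=\mathbf w^{(k+1)}$.

*Step 1: the size of $\mathbf w$.* Let $i\notin Z$. By (2.13) and Lemma 2.5(a),(b), we have $|z_i^{(k)}|\le y_q\epsilon$ if $a_i<t$, and $|z_i^{(k)}|\ge\beta a_i/8$ if $a_i>t$.

In the first case, (2.10) gives $|w_i|\lesssim|p_i|/\mu$. In the second case, $D(z_i^{(k)}/\epsilon)\ge c\mu^{2-q}a_i/t$, so $|w_i|\lesssim\mu^{q-1}|p_i|t/a_i$. In both cases,
$$|w_i|\lesssim(s/N)^4\big(t+|p_i-z_i^o|\big).$$
For $i\in Z$ we use $|w_i|\le|p_i|$. By (2.8) and Lemma 2.4,
$$\|\mathbf w_{Z^c}\|\lesssim(s/N)^4\big(t\sqrt N+(N/s)\|\mathbf w\|\big),$$
$$\|\mathbf w_Z\|\lesssim t\sqrt{\eta n}+\Lambda^{-1/2}\|\mathbf w_Z\|+(N/s)\|\mathbf w_{Z^c}\|.$$
Since $N/f\lesssim\Lambda^2N/s$ and $N/s=e^\Lambda$, these inequalities imply
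$$\|\mathbf w\|\lesssim t\sqrt{\eta n},\qquad \|\Delta\|\,\|\mathbf w_{Z^c}\|\le t\sqrt{\eta f}. \tag{2.15}$$
Applying Lemma 2.4(a) to $Y\cup Z$ gives
$$\|(\Delta\mathbf w)_Y\|\lesssim\Lambda^{-1/2}t\sqrt{\eta n}+t\sqrt{\eta f}.$$
This is (2.14) for $l=k+1$. The constants do not grow with $k$ or $j$, because the only inductive bounds used were those in (2.11).

*Step 2: $E_{k+1}$ is small.* For $i\notin B'$, the right side of (2.12) is at least $(1-\beta/2)t$. So each $i\in E_{k+1}\setminus B'$ satisfies either $|\zeta_i|>(1-\beta)t$, or $|p_i^{(l)}-u_i|\ge\beta t/2$ for some $l\le k+1$.

Fewer than $2f$ indices are of the first kind. For fixed $l$, (2.14) rules out $f$ indices of the second kind, and then bounds their number by $C\eta f$. Since $T\eta\to0$,
$$|E_{k+1}\setminus B'|\le2f+CT\eta f\le3f.$$

We may therefore apply Lemma 2.4(b) and (2.14) to $E_{k+1}$. On this set, the right side of (2.12) is at least $\eta\max\{a_i,t\}/4$. Hence
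$$\sum_{i\in E_{k+1}}\max\{a_i,t\}^2\lesssim\eta^{-2}(1+T\eta)ft^2\lesssim\Lambda^{-3/5}nt^2.$$
For large $\Lambda$ this is less than $\eta nt^2$, which completes the induction.

*Step 3: pruning.* Let $i\notin E_T$. If $a_i<(1-\eta)t$, then $|z_i^{(T)}|\le|p_i^{(T)}|<t$, so the entry is pruned. If $a_i>(1+\eta)t$, then (2.13) and Lemma 2.5(c) give $|z_i^{(T)}|>t$ and $|z_i^{(T)}|\ge\beta a_i/8$, because $\mu^{q-1}=o(\eta)$. Thus $\mathbf z^{[j]}$ is resolved at level $t$.

For the error bound, take $\mathbf w=\mathbf w^{(T)}$. The vector $\mathbf z^{(T)}-\mathbf z^o$ equals $\boldsymbol\zeta+\Delta\mathbf w-\mathbf w$ on $H$, and $\mathbf w-\mathbf z^o$ on $H^c$. By Lemmas 2.3 and 2.4 and by (2.15), its norm is $O(t\sqrt n)$.

Pruning changes $\mathbf z^{(T)}$ by at most $\|\mathbf w\|$ on $H^c$, and by at most $t|W\cup E_T|^{1/2}$ on $H$. Both are $O(t\sqrt n)$. $\square$

*Proof of Theorem 2.1.* The component of $\mathbf b$ orthogonal to $\mathbf e$ has norm at least $\|\mathbf z^o\|/2$, except with probability $e^{-cm}$. Assume this and the conclusions of Lemmas 2.3 and 2.4. The total failure probability is at most $1/N$. The case $\mathbf b=0$ is then trivial. Otherwise $t_0\ge2\|\mathbf z^o\|$, so $\mathbf z^{[0]}=0$ is resolved at level $t_0$.

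Let $j_*$ be the largest $j\ge1$ for which $t_j$ is admissible. Put $j_*=0$ if there is none, and $j_*=\infty$ if $\nu=0$. By Lemma 2.6,
$$\|\mathbf z^{[j]}-\mathbf z^o\|\le C_1t_j\sqrt n\qquad(j\le j_*).$$
By the triangle inequality, all these vectors are accepted.

Suppose $j_*<\infty$. Since $t_{j_*+1}$ is not admissible, $t_{j_*}\sqrt n\lesssim\nu$. By step 4, every later accepted vector lies within $2C_1t_{j_*}\sqrt n$ of $\mathbf z^{[j_*]}$. Thus every accepted $\mathbf z^{[j]}$ with $j\ge j_*$ is within $C\nu$ of $\mathbf z^o$.

Since $d_i\ge1/\Theta$ for all $i$, both (2.4) and (2.5) follow. $\square$

*Proof of Corollary 2.2.* For (i), we may assume $m=\lceil(1+\delta)m_*\rceil$. Take $\gamma=\delta/2$. The inequality $1/(1-e^{-x})\le1+1/x$ gives
$$s\le m_*\le s+s\Lambda/\log K, \tag{2.16}$$
so (2.1) holds. By convexity of $x\mapsto-\log(1-x)$,
$$\log\frac m{m-s}\le\frac1{1+\delta}\log\frac{m_*}{m_*-s}=\frac{\log K}{(1+\delta)\Lambda}.$$
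Hence $C\Theta\le CK^{(1+\delta/2)/(1+\delta)}\le K$ for large $K$.

For (ii), take $\gamma=\delta$. Pad $\mathbf x^o$ with zeros to length $\max\{N,\lceil e^{C_0}s\rceil\}$, and apply Theorem 2.1 with $m/(m-s)\le1+1/\delta$. $\square$

## 3. A lower bound for arbitrary schemes

In this section we show that (1.3) cannot be improved. No computational restriction is placed on the decoder, and no lower bound on $s$ is needed.

**THEOREM 3.1.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Suppose $N/s\ge C_\delta$, $K\ge C_\delta$, and $m\le(1-\delta)m_*$. Then for every scheme with $m$ rows there is a vector $\mathbf x^o$ for which (1.1) holds with probability at most $\delta$.*

*Remark 3.1.* The capacity argument of [18, 19] amounts to comparing the measurements with one Gaussian distribution. We instead use a family of Gaussian distributions, indexed by a resolution and by a part of the support. Comparing all resolutions gives a differential inequality whose solution is (1.3).

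Below, $o(\cdot)$ refers to $\min\{N/s,K\}\to\infty$ with $\delta$ fixed, uniformly in the other parameters. By (2.16), $m=o(s\Lambda)$.

By averaging, it suffices to bound the success probability of a fixed matrix and a deterministic decoder on a random vector. Invertible row operations do not change the available information, and extra rows can only help. So we may assume $AA^\top=I$.

Let $R=R(\delta)$ be a large constant, and put
$$\mathbf x^o=\rho\,\mathbf g+\boldsymbol\xi,\qquad \rho=RK\sqrt{N/s}. \tag{3.1}$$
Here $\mathbf g$ is standard Gaussian on a uniformly random set $S$ of size $s$ and zero elsewhere. The vector $\boldsymbol\xi\sim\mathcal N(0,I_N)$ is independent of $\mathbf g$. For an index set $J$ and a number $v\ge0$, define
$$F_J=\rho^2A_JA_J^\top,\qquad \Sigma_{J,v}=e^{2v}I+F_J.$$
Given $S$, the measurements have distribution $\mathcal N(0,\Sigma_{S,0})$.

Call $S$ *typical* if $\operatorname{tr}F_S\le8R^2K^2m/\delta$. Since $\mathbb E\operatorname{tr}F_S=R^2K^2m$, the set $S$ is typical with probability at least $1-\delta/8$.

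**LEMMA 3.2.** *Fix $S$ and $v\ge0$, and put $k(v)=\operatorname{tr}(F_S\Sigma_{S,v}^{-1})$. There is a set $J\subseteq S$ with*
$$|J|\le k(v)+s/\sqrt\Lambda,\qquad \operatorname{tr}(\Sigma_{J,v}^{-1}\Sigma_{S,0})\le m+s\sqrt\Lambda.$$

*Proof.* Choose $J\subseteq S$ to maximize $\Lambda^{-|J|/2}\det\Sigma_{J,v}$. Put $\ell_i=\rho^2A_i^\top\Sigma_{J,v}^{-1}A_i$, where $A_i$ is the $i$th column of $A$.

Adding an index $i\in S\setminus J$ multiplies the determinant by $1+\ell_i$. Hence $\ell_i\le\sqrt\Lambda$. Since $\Sigma_{S,0}\preceq\Sigma_{J,v}+F_{S\setminus J}$, the trace bound follows.

Removing an index $i\in J$ multiplies the determinant by $1-\ell_i$. Hence $\ell_i\ge1-\Lambda^{-1/2}$, and
$$(1-\Lambda^{-1/2})|J|\le\operatorname{tr}(F_J\Sigma_{J,v}^{-1})\le k(v).$$
The last inequality holds because $F_J\preceq F_S$. Since $|J|\le s$, the bound on $|J|$ follows. $\square$

**LEMMA 3.3.** *Under the assumptions of Theorem 3.1, for every typical $S$ there are a set $J\subseteq S$ and an integer $0\le v\le C\Lambda$ such that*
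$$|J|\Lambda+\frac12\log\frac{\det\Sigma_{J,v}}{\det\Sigma_{S,0}}\le(1-\delta/4)s\Lambda,\qquad \operatorname{tr}(\Sigma_{J,v}^{-1}\Sigma_{S,0})=o(s\Lambda). \tag{3.2}$$

*Proof.* Put $s'=(1-\delta/2)s$, $V=\lceil\log K\rceil$, and
$$\Phi(v)=\frac12\log\frac{\det\Sigma_{S,v}}{\det\Sigma_{S,0}}.$$
For every $J\subseteq S$, the determinant term in (3.2) is at most $\Phi(v)$. Moreover,
$$\Phi(0)=0,\qquad \Phi'(v)=m-k(v). \tag{3.3}$$

If $m\le s'$, take $v=0$ and the set from Lemma 3.2. This works because $k(0)\le m$. So assume $m>s'$. Together with $m\le(1-\delta)m_*$, this forces $V\le C\Lambda$.

Suppose first that
$$k(v)\Lambda+\Phi(v)\le s'\Lambda\quad\text{for some }v\in[0,V]. \tag{3.4}$$
Rounding $v$ up to an integer does not increase $k$, and increases $\Phi$ by at most $m=o(s\Lambda)$. The set from Lemma 3.2 then satisfies (3.2).

Suppose now that (3.4) fails. By (3.3),
$$\Phi'(v)\le m-s'+\Phi(v)/\Lambda\qquad(0\le v\le V).$$
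Gronwall's inequality gives
$$\Phi(V)\le\Lambda(m-s')(e^{V/\Lambda}-1).$$
By concavity, $1-e^{-V/\Lambda}\le(V/\log K)(1-K^{-1/\Lambda})$. Hence $m\le s'/(1-e^{-V/\Lambda})$ for large $K$. Equivalently, $(m-s')(e^{V/\Lambda}-1)\le s'$, and so $\Phi(V)\le s'\Lambda$.

Take $J=\emptyset$ and $v=V$. The first inequality in (3.2) holds. Since $S$ is typical, the trace in (3.2) equals $e^{-2V}(m+\operatorname{tr}F_S)\lesssim m=o(s\Lambda)$. $\square$

*Proof of Theorem 3.1.* We first show that a successful decoder nearly identifies $S$. Let $\hat S(\mathbf b)=\{i:|\hat x_i|>\rho/\sqrt R\}$. With probability $1-o(1)$, we have $\sigma_s(\mathbf x^o)_2\le\|\boldsymbol\xi\|\le2\sqrt N$. If (1.1) also holds, then
$$\|\hat{\mathbf x}-\rho\mathbf g\|\le4K\sqrt N=4\rho\sqrt s/R.$$
Consequently,
$$|S\triangle\hat S|\le16s/R+|\{i\in S:|g_i|\le2/\sqrt R\}|.$$
The last term has mean at most $2s/\sqrt R$. By Markov's inequality, for large $R$ the right side exceeds $\delta s/16$ with probability at most $\delta/4$.

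Thus, outside an event of probability $\delta/4+o(1)$, success implies that $\mathbf b$ lies in
$$\mathcal D_S=\{\mathbf b:|S\triangle\hat S(\mathbf b)|\le\delta s/16\}.$$
Each point of $\mathbb R^m$ belongs to at most
$$\sum_{l\le\delta s/16}\binom Nl\le e^{\delta s\Lambda/16+O(s)} \tag{3.5}$$
of the sets $\mathcal D_S$.

For each typical $S$, fix a pair $(J,v)$ from Lemma 3.3, and let $Q_{J,v}=\mathcal N(0,\Sigma_{J,v})$. By the trace bound in (3.2) and Markov's inequality, with conditional probability $1-o(1)$,
$$\mathbf b^\top\Sigma_{J,v}^{-1}\mathbf b\le\delta s\Lambda/8. \tag{3.6}$$
At such points, the density of $\mathcal N(0,\Sigma_{S,0})$ with respect to $Q_{J,v}$ is at most
$$\Big(\frac{\det\Sigma_{J,v}}{\det\Sigma_{S,0}}\Big)^{1/2}e^{\delta s\Lambda/16}\le e^{(1-3\delta/16)s\Lambda-|J|\Lambda}.$$
Each support has probability $\binom Ns^{-1}\le e^{-s\Lambda}$. Therefore the probability that $S$ is typical, (3.6) holds, and $\mathbf b\in\mathcal D_S$ is at most
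$$e^{-3\delta s\Lambda/16}\sum_{v}\sum_{J}e^{-|J|\Lambda}\sum_SQ_{J,v}(\mathcal D_S).$$
The innermost sum is bounded by (3.5). There are $O(\Lambda)$ values of $v$, and
$$\sum_Je^{-|J|\Lambda}=(1+s/N)^N\le e^s.$$
The whole expression is thus at most $C\Lambda\,e^{-\delta s\Lambda/8+O(s)}=o(1)$.

Adding the exceptional events, the success probability is at most $\delta/4+\delta/8+o(1)<\delta$. $\square$

## 4. Comparison with Gaussian matrices and $\ell_1$ minimization

We finally show that the two standard choices in compressed sensing fall short of (1.4).

**PROPOSITION 4.1.** *If $A$ has independent identically distributed centered Gaussian entries, the conclusion of Theorem 3.1 holds for every decoder whenever*
$$m\le(1-\delta)\big(s+s\Lambda/\log K\big).$$

*Proof.* After orthonormalizing the rows, $A=(XX^\top)^{-1/2}X$ with $X$ standard Gaussian. By (1.5), $\|X\|^2\le9N$ with probability $1-o(1)$. Then the nonzero eigenvalues of $F_S$ are at least $R^2K^2/(9s)$ times those of $X_S^\top X_S$.

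Let $r=\min\{m,s\}$ and $r'=\max\{m,s\}$. The product of the nonzero eigenvalues of $X_S^\top X_S$ is distributed as a product of independent $\chi^2$ variables with $r',r'-1,\dots,r'-r+1$ degrees of freedom. Its logarithm has mean at least $r\log s-O(s)$ and variance $O(s)$. Hence, with probability at least $1-\delta/8$,
$$\tfrac12\log\det\Sigma_{S,0}\ge r\log K-O(s).$$

For typical $S$ satisfying this bound, take $J=\emptyset$ and $v=\lceil\log K\rceil$. The left side of the first inequality in (3.2) is at most
$$(m-r)\log K+O(m+s)\le(1-\delta)s\Lambda+o(s\Lambda).$$
The trace in (3.2) is $O(m)=o(s\Lambda)$. The proof of Theorem 3.1 now applies, conditionally on $X$, to these supports and this single value of $v$. The additional exceptional probability is at most $\delta/8$. $\square$

**PROPOSITION 4.2.** *Let $A\in\mathbb R^{m\times N}$ have any distribution. Suppose that each $s$-sparse $\mathbf x^o$ is, with probability at least $1/2$, the unique solution of*
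$$\min_{\mathbf x}\|\mathbf x\|_1\quad\text{subject to}\quad A\mathbf x=A\mathbf x^o.$$
*Then $m\ge(2-o(1))s$ as $N/s\to\infty$.*

*Proof.* By averaging, some fixed $A$ recovers at least $2^{s-1}\binom Ns\ge e^{s\Lambda}$ of the vectors having exactly $s$ nonzero entries, all equal to $\pm1$.

For each recovered vector $\mathbf x$, the points $x_iA_i$ with $x_i\ne0$ are the vertices of a face of the polytope $\mathrm{conv}\{\pm A_i\}$ [6]. Different recovered vectors give different faces. Indeed, the average of these vertices is $A\mathbf x/s$, which determines $\mathbf x$.

The polytope has at most $2N$ vertices and dimension at most $m$. By the upper bound theorem [17], it has no more faces than the cyclic polytope with the same dimension and number of vertices. If $m\le(2-\delta)s$, the number of faces is therefore at most
$$2^{m+1}\binom{2N}{\lfloor m/2\rfloor}\le e^{(1-\delta/2)s\Lambda+O(s)}.$$
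This is less than $e^{s\Lambda}$ for large $\Lambda$, a contradiction. $\square$

Fixed positive weights in the $\ell_1$ norm can be absorbed into the columns of $A$, so Proposition 4.2 covers them as well. Table 4.1 summarizes the comparison.

TABLE 4.1. *Limiting exponent $\log K/\log(N/s)$ with $m=\alpha s$ measurements.*

| $\alpha$ | 1.1 | 1.25 | 1.5 | 1.9 |
|---|---|---|---|---|
| Optimum over all schemes, attained by Algorithm 2.1 | 2.40 | 1.61 | 1.10 | 0.75 |
| Lower bound for unscaled Gaussian matrices, any decoder | 10 | 4 | 2 | 1.11 |
| $\ell_1$ minimization, any matrix | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

These results are asymptotic, and we have not optimized the constants or tested the algorithm numerically. They concern recovery of each fixed vector with high probability. The sharp constant for bounded $K$, and the attainability of (1.3) for $s<\log^3N$, are not settled here.
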